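# Nearly Tight Limits of Degree-Based Pruning for Maximum Biclique Search on Unbalanced Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Practical algorithms for the maximum edge biclique problem branch on vertices and prune with upper bounds. Recent work gives two such algorithms, with running times $O(m\cdot1.348^n)$ and $O(m\cdot1.381^n)$, and a linear-time bound computed from vertex degrees. We determine how much bounds of this kind can save in the worst case on graphs with sides of sizes $s$ and at most $cs$, where $c$ is a large constant and $s\to\infty$.

We construct graphs on which a search needs $2^{s(1-O(c^{-1/4}))}$ branches, whatever its branching order. This holds unconditionally for searches that prune by non-maximality, by any degree-based bound or by the linear relaxation, even if they solve subproblems of small treewidth for free. Conversely, the existing linear-time bound with a new branching order solves every graph of these dimensions in time $2^{s(1-c^{-1/4-o(1)})}$, where $o(1)$ refers to $c\to\infty$. The exponent $1/4$ is therefore optimal for this class of searches. Spectral and semidefinite bounds are outside the class.

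## 1 INTRODUCTION

A biclique describes a group of users who all interact with the same items, or a group of genes that respond to the same conditions. Finding the biclique with the most edges is NP-hard [18], and practical solvers use branch-and-bound [1, 16].

The recent study [1] develops a pivot-based algorithm and a cover-based algorithm, with time bounds $O(m\cdot1.348^n)$ and $O(m\cdot1.381^n)$. It also introduces upper bounds that read only vertex degrees. These bounds yield large speedups in its experiments, but its worst-case analysis does not use them.

That analysis also ignores imbalance. If the smaller side has $s$ vertices, trying all its subsets takes $2^s$ steps. This is already less than $1.348^n$ when the side ratio exceeds $1.33$, as it does for 12 of the 13 graphs in [1, Table 3]. We therefore ask how far below $2^s$ such a search can go, and whether a better degree-based bound would take it further.

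**Contributions.** Let the larger side have at most $cs$ vertices. We say that a search of size $2^{s(1-\sigma)}$ has *savings* $\sigma$. Throughout, $c$ is fixed and $s$ is large.

*A lower bound for every branching order.* Consider searches that prune by non-maximality, degree-based bounds and the linear relaxation, and that solve subproblems of treewidth at most $s/(2c^{1/4})$ for free. Their worst-case savings are at most $6c^{-1/4}+o_s(1)$ (Theorem 3.1). In the hard graphs, each vertex of the larger side has at most two non-neighbors. With at most one, the problem is polynomial [1, Lemma 8].

*A nearly matching algorithm.* For each $\zeta>0$ and all sufficiently large $c$, a new branching order attains savings $c^{-1/4-\zeta}$ on every graph (Theorem 4.2). Its only pruning bound is [1, Lemma 12]. Thus no other degree-based bound improves the exponent $1/4$.

*Two further limits.* If pruning is restricted to non-maximality, vertex counts and treewidth two, the savings fall to $O(c^{-1/2}\log c)$ (Theorem 5.1). Hence the bound of [1] provably helps in the worst case. Moreover, no search built from the rules of [1] can lower the base $1.348$ below $2^{1/4}\approx1.189$ (Theorem 5.2).

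The results concerning $c$ are asymptotic. For example, Theorem 3.1 is nontrivial only for $c>1296$. We make no claim about running times on benchmark graphs.

## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite graph with $n$ vertices, $m$ edges and $|U|=s$, and let $\overline G$ be its bipartite complement. A *biclique* is a pair $(A,B)$ with $A\subseteq U$, $B\subseteq V$ and $A\times B\subseteq E$. It is *maximal* if no vertex can be added. Logarithms are binary. We write $h$ for the binary entropy function and use the standard inequality $h(\theta)\le2\sqrt{\theta(1-\theta)}$.

**Problem definition.** Given positive integers $\tau_U,\tau_V$, maximize $|A||B|$ over bicliques with $|A|\ge\tau_U$ and $|B|\ge\tau_V$. The optimum is $\omega$, with $\omega=0$ if no biclique qualifies.

**Definition 1 (Instance).** An instance $I=(S_U,S_V,C_U,C_V)$ consists of disjoint sets of selected and candidate vertices. Each selected vertex is adjacent to all selected and candidate vertices on the other side. The instance *contains* a biclique $(A,B)$ if $S_U\subseteq A\subseteq S_U\cup C_U$ and $S_V\subseteq B\subseteq S_V\cup C_V$. Its *conflict graph* $H_I$ is the subgraph of $\overline G$ induced by $C_U\cup C_V$.

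*Branching* on a candidate creates two instances. One discards the candidate. The other selects it and discards its neighbors in $H_I$. Branching on a subset of $C_U$ means branching on each of its vertices in turn.

### 2.1 The State-of-the-Art Bound

The discarded vertices must cover every edge of $H_I$. For $0\le i\le|C_U|$, let $j(i)$ be the least $j$ for which the $i$ largest $H_I$-degrees in $C_U$ and the $j$ largest in $C_V$ sum to at least $|E(H_I)|$. The bound of [1, Lemma 12] is

$$UB(I)=\max_i\ (|S_U|+|C_U|-i)\,(|S_V|+|C_V|-j(i)). \tag{1}$$

The maximum ranges over those $i$ for which the factors are at least $\tau_U$ and $\tau_V$, respectively. It is $0$ if there is no such $i$.

### 2.2 Certificates

To treat all branching orders together, we count the instances at which a search stops. A *target* is an integer pair $(a,b)$ with $a\ge\tau_U$, $b\ge\tau_V$ and $ab>\omega$.

**Definition 2 (Certificate).** Fix a target. An instance $I$ can be *closed* by the following tests.

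- **(D)** No bipartite graph on $(C_U,C_V)$ with the same vertex degrees as $H_I$ has sets $A'\subseteq C_U$ and $B'\subseteq C_V$ with no edge between them, $|S_U|+|A'|\ge a$ and $|S_V|+|B'|\ge b$.
- **(L)** No convex combination of the size vectors $(|A|,|B|)$ of bicliques in $I$ is coordinatewise at least $(a,b)$.
- **(W$_t$)** The treewidth of $H_I$ is at most $t$.

A *certificate* is a family of closed instances that together contain every maximal biclique with nonempty sides.

Test (D) is the strongest test that reads only degrees. Test (L) is at least as strong as the linear relaxation with constraints $x_u+x_v\le1$ on non-edges and the two cardinality constraints.

**Searches yield certificates.** Suppose a search branches on vertices and drops only non-maximal bicliques. Its terminal instances then contain all maximal bicliques. Its incumbent is always less than $ab$. Hence an instance pruned by a valid degree-based bound satisfies (D), and one pruned by the linear relaxation satisfies (L).

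The rules of [1] fit this model as follows. All numbers in this list refer to [1].

- Theorems 3.1–3.3 and Lemma 1, used as in their proofs, drop only non-maximal bicliques. The pairs set aside by Lemma 2 count as candidates.
- Lemmas 4, 5, 8 and 12 and Theorem 3.4 give (D). Lemma 11 gives (L), and Lemma 9 gives (W$_2$).
- Deleting a vertex because of a size threshold is a branching whose selecting child satisfies (D).
- Under progressive bounding, we retain for each subproblem a run whose thresholds the target meets.

A search with $N$ calls therefore gives a certificate with $N\cdot\mathrm{poly}(n)$ instances.

One rule needs a separate check, because it can drop maximal bicliques. The *exchange rule* [1, Lemma 3] applies when a candidate $x$ has exactly one neighbor $y$ in $H_I$. It selects $x$ if $y$ has fewer than $\sqrt\omega$ selected or candidate neighbors in $G$. We check this rule for each construction.

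## 3 THE LOWER BOUND

### 3.1 The Hard Graphs

We want all bicliques with $|A|=s/2$ to be almost optimal, while both (D) and (L) overestimate every large subproblem. An expander provides both properties.

Fix an integer $c\ge6$ and a sufficiently large $s$ divisible by $8$. Put $\xi=\sqrt c\,s$. By Friedman's theorem [11], there is a simple $c$-regular graph $\Gamma$ on $U$ whose nontrivial eigenvalues have absolute value at most $2\sqrt c$. Let $e(X)$ count its edges inside $X$, and let $e(Y,Y')$ count its edges between disjoint sets. The expander mixing lemma [4] gives

$$\Big|e(X)-\frac{c|X|^2}{2s}\Big|\le\sqrt c\,|X|\Big(1-\frac{|X|}s\Big)\le\frac\xi4,\qquad e(Y,Y')\ge\frac{c|Y||Y'|}s-\frac\xi2. \tag{2}$$

The side $V$ has three kinds of vertices:

1. one *edge vertex* for each edge of $\Gamma$, non-adjacent exactly to the two ends of that edge;
2. two *private vertices* for each $u\in U$, non-adjacent exactly to $u$;
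3. $cs/8$ vertices adjacent to all of $U$.

Thus $|V|=(5c/8+2)s\le cs$. We take $\tau_U=\tau_V=1$.

For $X\subseteq U$, let $B(X)$ be the common neighborhood of $U\setminus X$. The private vertices make $(U\setminus X,B(X))$ maximal. By (2),

$$\big||B(X)|-s\varphi(|X|/s)\big|\le\xi/4,\qquad\text{where }\varphi(\theta)=c/8+2\theta+c\theta^2/2. \tag{3}$$

Set $a=s/2$, $b_0=s\varphi(1/2)$ and $b=\lfloor b_0+\xi\rfloor$. The identity

$$\tfrac12\varphi(\tfrac12)-(1-\theta)\varphi(\theta)=\tfrac c2(\theta-\tfrac12)^2(\theta+\tfrac4c)\ge0$$

and (3) give $\omega\le a(b_0+\xi/2)<ab$. Hence $(a,b)$ is a target.

We call $X$ a *member* of an instance if $|X|=s/2$ and the instance contains $(U\setminus X,B(X))$.

### 3.2 The Structure of an Instance

A search may discard edge vertices by branching on them, which damages the expansion. We control this with the container method of Kleitman and Winston [14].

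**Lemma 1.** The members of an instance $I$ can be divided into at most $2^{h(1/\sqrt c)s}$ classes with the following property. Each class has sets $X_0\subseteq X_1$, with $Z=X_1\setminus X_0$, such that

1. $U\setminus(S_U\cup C_U)\subseteq X_0\subseteq X\subseteq X_1\subseteq U\setminus S_U$ for each member $X$ of the class;
2. at most $\sqrt c\,|Z|/2\le\xi/2$ vertices of $B(X_1)$ lie outside $S_V\cup C_V$.

*Proof.* Let $X^*=U\setminus(S_U\cup C_U)$, and let $W$ be the union of all members. Every vertex of $B(W)$ other than an edge vertex belongs to $B(X)$ for some member $X$, and hence to $S_V\cup C_V$.

Let $Q$ be the graph on $W$ formed by the edges of $\Gamma$ whose edge vertices lie outside $S_V\cup C_V$. Every member is independent in $Q$. Every member also contains $X^*$, so the vertices of $X^*$ are isolated in $Q$.

Given a member $X$, start with $T=\emptyset$ and $Z=W\setminus X^*$. While $Q[Z]$ has a vertex of degree at least $\sqrt c$, take the first such vertex $u$ in a fixed order. If $u\notin X$, delete it from $Z$. Otherwise move it from $Z$ to $T$ and delete its $Q$-neighbors from $Z$.

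At the end $|T|\le s/\sqrt c$, and $T$ determines the whole run. Group the members by $T$, and put $X_0=X^*\cup T$ and $X_1=X_0\cup Z$. Property 1 holds by construction. All edges of $Q[X_1]$ lie inside $Z$, where the degrees are below $\sqrt c$. This gives property 2. □

We next show that a large class defeats all three tests.

**Lemma 2.** Let $t=s/(2c^{1/4})$. An instance closed by (D), (L) or (W$_t$) has at most $2^{6s/c^{1/4}}$ members.

*Proof.* Suppose it has more. Since $h(1/\sqrt c)\le2c^{-1/4}$, some class has more than $2^{4s/c^{1/4}}$ members. Each of them contains the same fraction $\theta$ of $Z$. Put $\pi=\theta(1-\theta)(|Z|/s)^2$. The class has at most $2^{h(\theta)|Z|}\le2^{2\sqrt\pi s}$ members. Therefore

$$c\pi s>4\xi\qquad\text{and}\qquad|Z|>4s/c^{1/4}. \tag{4}$$

*(L) fails.* The instance contains $(U\setminus X_i,\ B(X_i)\cap(S_V\cup C_V))$ for $i=0,1$. Give these bicliques weights $1-\theta$ and $\theta$. Under these weights, $|X_i|/s$ has mean $1/2$ and variance $\pi$. So the first side has mean size $a$. By (3), (4) and Lemma 1, the second has mean size at least

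$$b_0+c\pi s/2-\xi/4-\xi/2>b.$$

*(D) fails.* Take a member $X$ of the class. By (2), at least $c\pi s-\xi/2$ edges of $\Gamma$ join $Z\cap X$ to $Z\setminus X$. Their edge vertices cannot lie in $S_V$, because $Z\subseteq C_U$. By Lemma 1 and (4), more than $3\xi$ of them lie in $C_V$.

Greedily group the corresponding edges into pairs, each consisting of two vertex-disjoint edges. At most $2c$ edges remain unpaired. Consider a pair $xy,x'y'$ with $x,x'\in X$. In $H_I$, change the neighborhoods of its two edge vertices to $\{x,x'\}$ and $\{y,y'\}$. This preserves every degree and gives $U\setminus X$ one more common neighbor. After all changes, the number of common neighbors is at least $b_0-\xi/4+3\xi/2-c\ge b$.

*(W$_t$) fails.* The edges of $\Gamma[Z]$ whose edge vertices lie in $C_V$ form a minor of $H_I$. Suppose this minor has treewidth at most $t$. By the standard separator property of treewidth, deleting at most $t+1$ vertices splits it into two parts with no edge between them, each of size at most $2|Z|/3$.

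By (4), $t<|Z|/8$. For large $s$, the parts therefore have sizes at least $|Z|/5$ and $2|Z|/5$. By (2) and (4), more than $\frac{32}{25}\xi-\frac\xi2>\frac\xi2$ edges of $\Gamma$ join them. All their edge vertices lie outside $S_V\cup C_V$, contradicting Lemma 1. □

**Theorem 3.1.** *For every integer $c\ge6$ and every sufficiently large $s$ divisible by $8$, there are a graph with $|U|=s$ and $|V|\le cs$ and a target with the following properties. Every vertex of $V$ has at most two non-neighbors. Every certificate using (D), (L) and (W$_t$), with $t=s/(2c^{1/4})$, has at least*

$$2^{s(1-6c^{-1/4})}/(s+1)$$

*instances.*

*Proof.* Each of the $\binom s{s/2}\ge2^s/(s+1)$ sets of size $s/2$ is a member of some instance. Apply Lemma 2. □

**The exchange rule.** Suppose the rule selects $u\in C_U$. A maximal biclique omitting $u$ contains both private vertices of $u$. If the instance contained such a biclique, $u$ would have two neighbors in $H_I$. So no maximal biclique is lost.

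Suppose instead that it selects $v\in C_V$, whose neighbor in $H_I$ is $u$. Every lost maximal biclique lies in the child selecting $u$. That child has $|S_V|+|C_V|<\sqrt\omega<b$, so it satisfies (D). Thus the theorem covers searches using this rule, up to a polynomial factor.

## 4 A NEARLY MATCHING SEARCH ALGORITHM

The construction suggests where pruning should begin. With $\varepsilon s$ candidates left in $U$, about $\varepsilon^2cs$ edge vertices are undecided, whereas biclique sizes vary by about $\sqrt c\,s$. These quantities balance at $\varepsilon=c^{-1/4}$. We now prove that nearly these savings are attainable on every graph.

In this section, degrees and neighborhoods $N(\cdot)$ refer to $H_I$, and $q=|C_U|$. For $X\subseteq C_U$, define

$$f(X)=|\{v\in C_V:N(v)\subseteq X\}|,\qquad f^*(k)=\max_{|X|=k}f(X).$$

Thus $f(X)$ counts the candidates of $C_V$ that remain when $X$ is discarded and $C_U\setminus X$ is selected.

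For distinct $u,u'\in C_U$, let $w_{uu'}=|N(u)\cap N(u')|$, and put $w_{uu}=0$. Let $w(X)$ be the sum of $w_{uu'}$ over unordered pairs in $X$.

### 4.1 The Error of the Bound

The bound (1) errs only through vertices of degree at least two.

**Lemma 3.** Suppose $UB(I)\ge\max(\omega,1)$. Then there is $X\subseteq C_U$ such that every biclique $(A,B)$ of $G$ with $|A|=|S_U|+|C_U|-|X|$ satisfies

$$|B|\le|S_V|+f(X)+2w(C_U).$$

*Proof.* Let $i$ attain (1), and let $X$ consist of the $i$ candidates of largest degree in $C_U$. We have $|B|\le|S_V|+|C_V|-j(i)$. Otherwise $(A,B)$ would meet both size constraints and have more than $\omega$ edges.

By the definition of $j(i)$, the $|C_V|-j(i)$ vertices of smallest degree in $C_V$ have total degree at most $\sum_{u\in X}|N(u)|$. Their number is therefore at most this sum plus the number of isolated vertices in $C_V$. Isolated vertices, and vertices of degree one attached to $X$, are counted by $f(X)$. A vertex of degree $d\ge2$ contributes at most $d\le2\binom d2$ to the sum. Finally, $\sum_v\binom{|N(v)|}2=w(C_U)$. □

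### 4.2 Near-Optimal Solutions Are Rare

By Lemma 3, a surviving instance with small $w(C_U)$ contains a near-optimal solution. We show that such solutions are rare when the common neighbors are spread evenly.

**Definition 3 (Spread instance).** The *load* of $u\in C_U$ is $\ell_u=\sum_{v\in N(u)}w(N(v))$. Put $\Lambda=\max_u\sqrt{\ell_u}$. The instance is *$\delta$-spread* if $\Lambda>0$ and at least $\delta q$ candidates have load greater than $\Lambda^2/2$.

The weights are nonnegative integers, so

$$\sum_{u'}w_{uu'}\le\sum_{u'}w_{uu'}^2\le\ell_u\le\Lambda^2. \tag{5}$$

The next proof combines two known ideas. Conditioning on random coordinates removes correlations [17, 21]. Positively correlated Gaussian rounding raises the number of hyperedges inside a set, as in the work of Räty and Tomon [22]. We apply the second to the conditional marginals produced by the first.

**Theorem 4.1.** *For every integer $r\ge2$ and every $\delta\in(0,1/2]$ there are $\gamma,\eta\in(0,1)$ with the following property. Let $I$ be $\delta$-spread, with degrees at most $r$ in $C_V$ and at most $\Delta$ in $C_U$. If $q$ is sufficiently large in terms of $r,\delta,\Delta$, then for each $k$, at most $2^{(1-\eta)q}$ sets $X$ of size $k$ satisfy*

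$$f(X)\ge f^*(k)-\gamma\Lambda q.$$

*Proof.* Put $\beta=4^{-r}/(40r^2)$ and $\gamma=\beta\delta2^{-r-3}/r$. Choose $\eta>0$ with $2^{r+1}\sqrt\eta+12\beta\eta\le\gamma$.

Suppose there are more than $2^{(1-\eta)q}$ such sets, and let $x$ be the indicator vector of a uniformly random one. Extend $f$ to $[0,1]^{C_U}$ by $f(\mu)=\sum_v\prod_{u\in N(v)}\mu_u$. We construct a set of size $k$ with value above $f^*(k)$.

*(1) Choosing the coordinates to condition on.* Let $P\subseteq C_U$ contain each coordinate independently with probability $p$, independently of $x$. Write $\mathrm{Ent}$ for entropy and $\mathrm{MI}$ for mutual information, and define

$$D_u(p)=1-\mathbb E_P\,\mathrm{Ent}(x_u\mid x_{P\setminus\{u\}}),\qquad J_{uu'}(p)=\mathbb E_P\,\mathrm{MI}(x_u;x_{u'}\mid x_{P\setminus\{u,u'\}}).$$

Differentiating with respect to each inclusion probability gives $D_u'=\sum_{u'\ne u}J_{uu'}\ge0$.

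Order the coordinates by independent uniform times in $[0,1]$. The chain rule in this order gives

$$\int_0^1\sum_uD_u(p)\,dp=q-\mathrm{Ent}(x)<\eta q.$$

The integrand is nonnegative and nondecreasing, so it is at most $2\eta q$ at $p=1/2$. By the mean value theorem, we can fix $p\in[1/4,1/2]$ with

$$\sum_uD_u\le2\eta q,\qquad\sum_{\{u,u'\}}J_{uu'}\le4\eta q. \tag{6}$$

Let $\mu_u=\mathbb E[x_u\mid P,x_P]$. Note that $\sum_u\mu_u=k$ always holds.

*(2) Passing to independent coordinates.* Let $N(v)=\{u_1,\dots,u_d\}$. Consider the relative entropy of the conditional law of $x_{N(v)}$ with respect to the product of its marginals. By the chain rule, its expectation is

$$\sum_{j<i}\mathbb E_P\,\mathrm{MI}(x_{u_i};x_{u_j}\mid x_P,x_{u_1},\dots,x_{u_{j-1}}).$$

The information in a term vanishes if $P$ contains $u_i$ or $u_j$. Otherwise its conditioning set is distributed as $P\setminus\{u_i,u_j\}$, given that this set contains $u_1,\dots,u_{j-1}$. That event has probability at least $4^{-r}$. Hence the term is at most $4^rJ_{u_iu_j}$.

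By Pinsker's and Jensen's inequalities, replacing $x$ with $\mu$ changes the expected contribution of $v$ by at most $2^r\sum_{j<i}\sqrt{J_{u_iu_j}}$. Summing over $v$ and applying Cauchy–Schwarz with (5) and (6), we obtain

$$\mathbb Ef(x)-\mathbb Ef(\mu)\le2^r\sum_{\{u,u'\}}w_{uu'}\sqrt{J_{uu'}}\le2^{r+1}\sqrt\eta\,\Lambda q. \tag{7}$$

*(3) Adding positive correlations.* Fix $P$ and $x_P$. With independent standard Gaussians $z_u,\tilde z_u$, set

$$g_u=\frac1{\sqrt2}\Big(z_u+\frac1\Lambda\sum_{u'}w_{uu'}z_{u'}+\Big(1-\frac1{\Lambda^2}\sum_{u'}w_{uu'}^2\Big)^{1/2}\tilde z_u\Big).$$

By (5), each $g_u$ is a well-defined standard Gaussian. Moreover, $\mathrm{Cov}(g_u,g_{u'})\ge w_{uu'}/\Lambda$. Choose $t_u\in[-\infty,\infty]$ with $\Pr[g_u\le t_u]=\mu_u$, and let $y_u$ indicate this event.

We use two standard facts about jointly Gaussian standard variables. First, the probability that all lie below given thresholds does not decrease when their covariances increase [24]. Second, for two variables, the derivative of this probability in the covariance is their joint density at the thresholds [19].

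The first fact shows that every $v$ satisfies $\mathbb E\prod_{u\in N(v)}y_u\ge\prod_{u\in N(v)}\mu_u$.

Call $v$ *good* if $\mu_u\in[1/4,3/4]$ for all $u\in N(v)$. For a good $v$ of degree at least two, choose $u,u'\in N(v)$ with $w_{uu'}\ge w(N(v))/r^2$. Compare $g$ with a Gaussian vector in which only this pair is correlated, with covariance $w_{uu'}/(2\Lambda)\le1/2$.

We have $|t_u|,|t_{u'}|<0.7$. For covariances in $[0,1/2]$, the joint density at these thresholds is therefore at least $e^{-t_u^2-t_{u'}^2}/(2\pi)>1/20$. The other coordinates contribute a factor of at least $4^{-r}$. So the contribution of $v$ increases by at least $\beta w(N(v))/\Lambda$, and

$$\mathbb E[f(y)\mid P,x_P]\ge f(\mu)+\frac\beta\Lambda\sum_{v\text{ good}}w(N(v)). \tag{8}$$

*(4) Good vertices have large total weight.* The set $P$ misses $N(v)$ with probability at least $2^{-r}$. Since $1-h(1/4)>1/6$, Markov's inequality gives

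$$\Pr\big[u\notin P,\ \mu_u\notin[1/4,3/4]\big]\le6D_u.$$

The instance is spread, so $r\sum_vw(N(v))\ge\sum_u\ell_u\ge\delta q\Lambda^2/2$. Using (6), we get

$$\mathbb E\sum_{v\text{ good}}w(N(v))\ge2^{-r}\sum_vw(N(v))-6\sum_uD_u\ell_u\ge\Big(\frac{\delta2^{-r-1}}r-12\eta\Big)\Lambda^2q.$$

Combining this with (7), (8) and $\mathbb Ef(x)\ge f^*(k)-\gamma\Lambda q$ yields

$$\mathbb Ef(y)\ge f^*(k)+2\gamma\Lambda q.$$

*(5) Restoring the size.* Given $P$ and $x_P$, the sum $\sum_uy_u$ has mean $k$. Each $y_u$ shares an underlying Gaussian with at most $(1+r\Delta)^2$ coordinates, so the variance of the sum is at most $(1+r\Delta)^2q$. On average, at most $(1+r\Delta)\sqrt q$ coordinate changes make the sum exactly $k$. Each change alters $f$ by at most $\Delta$. Hence

$$f^*(k)\ge f^*(k)+2\gamma\Lambda q-\Delta(1+r\Delta)\sqrt q.$$

Since $\Lambda\ge1$, this is false for large $q$. □

### 4.3 Implementation of the Search

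It remains to reach spread instances of bounded degree by branching. Fix $\zeta\in(0,1/2]$ and put

$$\delta=\zeta/6,\qquad r=\lceil2/\delta\rceil,\qquad R=\lceil4\log c\rceil,\qquad\Delta=4cR.$$

Take $\gamma,\eta$ from Theorem 4.1. They depend only on $\zeta$. Finally, set

$$\varepsilon=\min\{\eta/2,\ \gamma^{1/2}r^{-1/4}\}\cdot\Delta^{-1/4}.$$

**Lemma 4.** Let $c$ be sufficiently large in terms of $\zeta$. Suppose $|C_V|\le2cq$ and all degrees in $C_V$ are below $R$. In polynomial time, one can find $Y\subseteq C_U$ with $|Y|\ge c^{-\delta}q/4$ such that the vertices of $Y$ have degree at most $\Delta$ and every $v\in C_V$ has at most $r$ neighbors in $Y$.

*Proof.* At least $q/2$ vertices of $C_U$ have degree at most $\Delta$. Sample each with probability $p=c^{-\delta}$. Delete one vertex from every sampled $(r+1)$-subset of a neighborhood. Since $p^r\le c^{-2}$, the expected number of sampled vertices minus the number of these subsets is at least

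$$pq/2-2cq(Rp)^{r+1}\ge pq/4.$$

The method of conditional expectations makes the choice deterministic. □

Algorithm 1 looks for a feasible biclique with at least $\omega'$ edges. After each branching, both children continue independently. Line 1 is Schuler's width reduction [23], expressed as branching on $V$.

> **Algorithm 1: Search with threshold $\omega'$**, starting from $(\emptyset,\emptyset,U,V)$
>
> 1. While some $v\in C_V$ has degree at least $R$, branch on $v$.
> 2. If $|C_U|<s/2$, go to line 7.
> 3. Compute $Y$ by Lemma 4 and branch on $C_U\setminus Y$.
> 4. While $\Lambda>0$ and the instance is not $\delta$-spread, branch on the set of candidates with load above $\Lambda^2/2$.
> 5. If $\Lambda=0$, solve the instance directly and return.
> 6. Choose $F\subseteq C_U$ with $|F|=\lfloor\varepsilon|C_U|\rfloor$ and $w(F)\le\varepsilon^2w(C_U)$. Branch on $C_U\setminus F$. Abandon each resulting instance with $UB<\omega'$.
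> 7. Branch on $C_U$, and test each resulting biclique $(S_U,S_V\cup C_V)$.

In line 5 all degrees in $C_V$ are at most one, so sorting $C_U$ by degree gives every $f^*(k)$ [1, Lemma 8].

For line 6, start with $F=C_U$ and repeatedly remove a vertex of largest weighted degree within $F$. A removal from $i$ vertices multiplies $w(F)$ by at most $1-2/i$. Thus the final weight is at most $w(C_U)|F|(|F|-1)/(q(q-1))\le\varepsilon^2w(C_U)$.

We run Algorithm 1 for $\omega'=|U||V|,|U||V|-1,\dots,1$ and stop at the first success. This is correct because (1) is an upper bound. Every run has $\omega'\ge\max(\omega,1)$.

**Lemma 5.** An instance entering line 6 with sufficiently large $q$ produces at most $(q+3)2^{(1-\varepsilon)q}$ leaves.

*Proof.* By (5) and the degree bounds, $2w(C_U)\le q\min\{\Lambda^2,r\Delta\}\le q\Lambda\sqrt{r\Delta}$. Hence $2w(F)\le\gamma\Lambda q$.

Consider an instance that survives line 6. It has the same $S_V$, and its weights are no larger than before. Apply Lemma 3 to it, and add the discarded vertices of $C_U\setminus F$ to the resulting set. In the notation of the instance entering line 6, this gives a set $X$ with

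$$f^*(|X|)\le f(X)+\gamma\Lambda q.$$

The set $X\setminus F$ identifies the surviving instance. By Theorem 4.1, at most $(q+1)2^{(1-\eta)q}$ instances survive. The number of leaves is at most

$$2^{q-|F|}+(q+1)2^{(1-\eta)q+|F|}.$$

The claim follows from $\varepsilon\le\eta/2$. □

**Theorem 4.2.** *For every $\zeta>0$ there is $c_0$ such that the following holds for each fixed $c\ge c_0$ and all sufficiently large $s$. On every graph with $|U|=s$ and $|V|\le cs$, and for all size constraints, the above search finds a maximum biclique or reports that none is feasible. It uses polynomial space and time at most $2^{s(1-c^{-1/4-\zeta})}$.*

*Proof.* We may assume $\zeta\le1/2$. Consider an instance leaving line 1 with $q\ge s/2$, so that Lemma 4 applies.

After line 3, the loads are integers bounded by $(r\Delta)^2$. Branching never increases a load, and each round of line 4 at least halves the largest one. So there are at most $2\log(r\Delta)+1$ rounds. Each retains at least a fraction $1-\delta\ge2^{-2\delta}$ of $C_U$. Every instance reaching line 5 therefore has $q'\ge\sigma q$ candidates in $U$, where

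$$\sigma=\tfrac14c^{-\delta}(2r\Delta)^{-4\delta}.$$

Lines 3 and 4 branch only on $U$, so $\sum2^{q'}=2^q$ over these instances. Put $\varepsilon^*=\varepsilon\sigma\le1/2$. By Lemma 5, they produce at most $(s+3)2^{(1-\varepsilon^*)q}$ leaves in total.

An instance leaving line 1 with $q<s/2$ produces $2^q$ leaves. In both cases the number is at most $(s+3)2^{(1-\varepsilon^*)q+\varepsilon^*s/2}$.

To sum over line 1, give an instance the potential $2^{(1-\varepsilon^*)|C_U|}(1+c^{-2})^{|C_V|}$. Both children of a branching lose one vertex of $C_V$. The selecting child also loses at least $R$ vertices of $C_U$, and $2^{-(1-\varepsilon^*)R}\le c^{-2}$. So the potentials of the children sum to at most that of the parent. One run therefore has at most

$$(s+3)\,2^{(1-\varepsilon^*/2)s}\,e^{s/c}$$

leaves.

Finally, $\varepsilon^*=\Theta_\zeta\big(c^{-1/4-5\delta}(\log c)^{-1/4-4\delta}\big)$. For large $c$, this gives $\varepsilon^*/2-(\log e)/c\ge2c^{-1/4-\zeta}$. The spare factor of two absorbs the polynomial work per node and the polynomial number of runs. Depth-first traversal uses polynomial space. □

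## 5 FURTHER LOWER BOUNDS

**The role of the degree bound.** Without (1), the savings of Theorem 4.2 cannot be obtained from vertex counts and the polynomial cases of [1]. Say that the *size test* closes an instance if $|S_U|+|C_U|<a$ or $|S_V|+|C_V|<b$.

**Theorem 5.1.** *For the graphs and targets of Section 3, every certificate using only the size test and (W$_2$) has at least $2^{s(1-O(c^{-1/2}\log c))}$ instances.*

*Proof.* Consider a class from Lemma 1 in a closed instance. The instance has a member, so $|S_U|+|C_U|\ge a$.

If the size test applies, then (3), convexity and $\varphi'(1/2)\ge c/2$ give

$$b>|B(X_1)|-\xi/2\ge b_0+\tfrac c2(|X_1|-s/2)-3\xi/4.$$

Hence $|X_1|-s/2<3.5s/\sqrt c$.

If (W$_2$) applies, at most $2|Z|$ edges of $\Gamma[Z]$ have their edge vertices in $C_V$, since they form a graph of treewidth at most two. By (2) and Lemma 1,

$$c|Z|^2/(2s)-\sqrt c\,|Z|\le2|Z|+\sqrt c\,|Z|/2.$$

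Hence $|Z|\le5s/\sqrt c$.

In either case, each member of the class is obtained by deleting at most $5s/\sqrt c$ vertices from $X_1$. Summing over the classes, the instance has $2^{O(s\log c/\sqrt c)}$ members. A certificate must account for all $\binom s{s/2}$ sets. □

**The dependence on $n$.** A version of Jeroslow's parity example [13] limits the base of the running time.

**Theorem 5.2.** *Let $k\ge3$ be odd, let $\overline G$ consist of $k$ disjoint 4-cycles, so that $n=4k$, and let $\tau_U=\tau_V=1$. Then $(k,k)$ is a target. Suppose every instance of a certificate satisfies (D) or (L), or has at most one cycle in its conflict graph. Then the certificate has $\Omega(2^{n/4}/n^{3/2})$ instances.*

*Proof.* A maximal biclique takes from each cycle either its two $U$-vertices or its two $V$-vertices. Its side sizes are even and sum to $2k$, so $\omega=k^2-1$.

Consider the $\binom k{(k-1)/2}$ maximal bicliques with sizes $(k-1,k+1)$. Call a cycle *free* in $I$ if all four of its vertices are candidates. Those of these bicliques that lie in $I$ agree on every other cycle. If there are any, they number $\binom ij$, where $i$ cycles are free and $j$ of them contribute $U$-vertices.

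Suppose $\binom ij>k$. Then $2\le j\le i-2$, so $H_I$ has more than one cycle. Switching one free cycle gives sizes $(k+1,k-1)$, so (L) fails.

Next, fix one of the bicliques and three free cycles that together contribute $(2,4)$ to it. Replace them with two 6-cycles on the same vertices. This preserves all degrees and permits a contribution of $(3,3)$, so (D) fails.

Hence each instance contains at most $k$ of the bicliques, and the bound follows. □

The polynomial cases of [1] have at most one cycle. The exchange rule loses no maximal biclique here: if $x$ has a single neighbor $y$ in $H_I$, then the twin of $y$ has been discarded, so no maximal biclique in $I$ contains $y$. Thus no choice of pivots or branching vertices takes the rules of [1] below base $2^{1/4}$. Unlike Theorem 3.1, this example is defeated by dynamic programming over components.

## 6 RELATED WORKS

**Exact biclique algorithms.** Lyu et al. [16] introduced progressive bounding, on which [1] builds. Algorithms for bicliques of prescribed sizes in bipartite graphs already had bases $1.3006$ [5], $1.2691$ [9] and $1.2491$ [15]. These bounds exceed $2^s$ once $c\ge3$.

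Preprints from late 2026 report subexponential algorithms for counting solutions of bounded-width CNF formulas; see [6], and [7] for an application to bicliques. Such algorithms would solve the present problem in time $2^{o(n)}$, by methods outside our model. We therefore claim no running-time record for Theorem 4.2. Its purpose is to show that the exponent in Theorem 3.1 is correct. Our lower bounds assume no complexity hypothesis and are unaffected by those results.

**Lower bounds for search.** The closest precedents are Chvátal's bound for recursive proofs of the stability number [8], the near-exhaustive bound of Pudlák and Impagliazzo for DLL algorithms [20], and lower bounds on LP-based search trees [10, 13]. They concern other problems and do not cover arbitrary degree-based bounds. We know of no earlier nearly matching bounds on the savings of biclique search with pruning.

**Sparse optimization and discrepancy.** Alman, Chan and Williams [2] obtained savings of order $c^{-1/3}$, up to logarithmic factors, for Max-SAT with $c$ clauses per variable by the polynomial method. Our argument instead depends on the nonnegative coefficients of $f$.

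Alon [3] for graphs, and Räty and Tomon [22] for hypergraphs, showed that in the sparse regular case the best bisection beats the average by a term proportional to the square root of the degree. Theorem 4.1 uses a gain of this kind to bound the number of near-optimal solutions. Its second step is related to the use of correlation rounding for mean-field approximation [12].

## 7 CONCLUSION

We studied vertex-branching searches for the maximum edge biclique that prune by non-maximality, degrees, the linear relaxation or small treewidth. For a large fixed side ratio $c$, their optimal worst-case savings are $c^{-1/4+o(1)}$. The linear-time bound of [1] attains these savings under a suitable branching order, while vertex counts alone cannot.

Three questions remain open: whether the $o(1)$ can be removed, what spectral or semidefinite bounds can save, and whether base $2^{1/4}$ in $n$ is attainable by such a search.
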